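# One Unlucky Sample: CongestEXP Can Have Linear Individual Regret in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Congestion games model agents who each select $k$ out of $F$ shared facilities. For repeated play under semi-bandit feedback, Dong et al. (2023) proposed the exponential weights algorithm CongestEXP and stated that every player has regret $O(kF\sqrt T)$ against the best action in hindsight. Their proof bounds the pseudo-regret, in which the comparator is fixed in advance. We show that the guarantee does not extend to the best action in hindsight, even when rewards are deterministic and every player runs CongestEXP.

First, for every large horizon $T$ and every learning rate up to $(\log T)^{-2}$, we construct a two-player game in which both players have regret $\Omega(kT)$. This game has a common action set, $O(\log T)$ facilities and non-monotone rewards. Second, for the proposed learning rate $1/\sqrt T$, we construct a single three-player game in which one player has regret $\Omega(kT)$ for all large $T$. This game has nonincreasing rewards and player-specific action sets. Both bounds hold in expectation and with any prescribed probability below one, and both match the trivial upper bound $kT$ up to a constant.

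## 1 Introduction

In a congestion game, each player selects a set of facilities, and the reward of a facility depends on how many players use it (Rosenthal, 1973). When the game is repeated, a basic requirement on a learning rule is low individual regret: no player should find in hindsight that one fixed action would have done much better. If all players meet this requirement, their time-averaged play is an approximate coarse correlated equilibrium.

The number of actions can be exponential in the number of facilities. To handle this, Dong et al. (2023) proposed CongestEXP, which keeps one importance-weighted estimate per facility and multiplies facility weights to obtain action weights. They define individual regret against the best action in hindsight and state a bound of $O(kF\sqrt T)$. Their proof fixes a comparator and then takes expectations, so it controls the weaker quantity known as pseudo-regret.

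An adversary who can choose the losses is known to be able to separate these two notions. It is less clear that the difference matters in a game. Here the rewards are fixed functions of the loads, and the opponents run the same algorithm. Such structure often makes regret much smaller than in the adversarial setting. One might therefore hope that the bound holds in self-play, or at least that regret is sublinear in each fixed game.

In this paper, we show that both hopes fail under semi-bandit feedback.

- **Common action set.** For every large $T$ and every learning rate $\eta\le(\log T)^{-2}$, there is a two-player game with $O(\log T)$ facilities in which both players have regret $\Omega(kT)$ (Theorem 1). The game depends on $T$ and $\eta$, and some of its rewards increase with the load. It satisfies every assumption of the regret theorem of Dong et al.
- **Fixed game.** For $\eta=1/\sqrt T$, there is one three-player game with nonincreasing rewards in which a player has regret $\Omega(kT)$ at every large horizon (Theorem 2). Here the players have different action sets.

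The second result rests on the product form of the weights. Four facility weights settle at order $T^{-1/4}$, so the action that combines them has probability of order $1/T$. A single sample of that action then removes it from play for the rest of the horizon.

## 2 Related works

**Learning in games.** With full information, optimistic algorithms have much lower regret in self-play than against an adversary (Syrgkanis et al., 2015; Daskalakis et al., 2021), while Hedge can have regret $\Omega(\sqrt T)$ in self-play (Chen and Peng, 2020). Anagnostides et al. (2026) showed that follow-the-regularized-leader can need exponential time to approach a Nash equilibrium of a potential game. The dynamics in their examples still have sublinear regret. In ours, the regret guarantee itself fails.

**Learning in online congestion games.** Cui et al. (2022), Panageas et al. (2023), Dadi et al. (2024) and Michou et al. (2026) study other decentralized dynamics under semi-bandit or bandit feedback. Our lower bounds concern only CongestEXP.

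**Combinatorial bandits and adaptive opponents.** For one player, CongestEXP is the semi-bandit form of Exp2. Audibert et al. (2014) distinguish regret from pseudo-regret, and show that Exp2 has suboptimal dependence on the dimension under full information. High-probability regret bounds are usually obtained by biasing the estimator (Auer et al., 2002; György et al., 2007; Neu, 2015).

Three earlier lower bounds are closest to ours:

- Dani and Hayes (2006) force expected regret $\Omega(T^{2/3})$ on the original Exp3 with an adaptive adversary.
- Auer and Chiang (2016) show that an adaptive adversary can force nearly linear expected regret on algorithms with logarithmic stochastic pseudo-regret.
- Lattimore and Szepesvári (2020, Exercise 11.6) give a horizon-dependent loss sequence on which Exp3 has linear realized regret with constant probability. Its expected regret on that sequence is still $O(\sqrt T)$.

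We take from the last example the idea of one sample at probability about $1/T$. Theorem 1 also uses the fact that a uniform distribution on actions can give a facility exponentially small probability, which Kontogiannis et al. (2026) exploit against CombEXP. To our knowledge, no earlier work proves linear expected regret for this estimator in self-play.

## 3 Problem Formulation

### 3.1 Congestion game

There are $n$ players and $F$ facilities. Each action in the set $\mathcal A_i$ of player $i$ consists of $k$ facilities. A facility $f$ used by $j$ players pays each of them $r^f(j)\in[0,1]$, and a player receives the sum over its facilities. Dong et al. (2023) take all $\mathcal A_i$ equal and impose no monotonicity on $r^f$. They allow noisy rewards, but all rewards below are deterministic.

We work with the losses $1-r^f(j)$. We write $\ell_i(a_i,a_{-i})$ for the total loss of player $i$, and extend it to mixed policies by taking expectations. Logarithms are natural unless a base is shown.

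### 3.2 Online congestion game

In round $t\in[T]$, the players independently draw $a_i^t\sim\omega_i^t$. Under semi-bandit feedback, each player sees the losses of the facilities it used. Put
$$L_i(a)=\sum_{t=1}^T\ell_i(a,\omega_{-i}^t),\qquad R_i(a)=\sum_{t=1}^T\ell_i(\omega_i^t,\omega_{-i}^t)-L_i(a).$$

**Definition 3.1 (Individual regret).** The individual regret of player $i$ is $\mathrm{Regret}_i(T)=\max_{a\in\mathcal A_i}R_i(a)$. The pseudo-regret is $\max_{a\in\mathcal A_i}\mathbb E R_i(a)$.

The definition of Dong et al. also maximizes over the opponents' policies, which can only increase the regret. We always have $\mathrm{Regret}_i(T)\le kT$.

## 4 Algorithm

Let $\ell_i^t(f)$ be the loss player $i$ would incur on $f$ against $a_{-i}^t$. Let $q_i^t(f)=\sum_{a\ni f}\omega_i^t(a)$. CongestEXP forms the estimates
$$\hat\ell_i^t(f)=\frac{\mathbb I\{f\in a_i^t\}\,\ell_i^t(f)}{q_i^t(f)},\qquad \hat L_i^t(f)=\sum_{j<t}\hat\ell_i^j(f).\tag{1}$$
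We extend $\ell_i^t$, $\hat\ell_i^t$ and $\hat L_i^t$ to sets of facilities by summation. The policy is
$$\omega_i^t(a)=\frac{\pi_i(a)\exp(-\eta\hat L_i^t(a))}{Z_i^t},\tag{2}$$
where $\pi_i$ is uniform and $Z_i^t$ normalizes. Dong et al. use the reward estimate $1-\hat\ell_i^t(f)$. This gives the same policy because all actions have the same size. *Self-play* means that all players follow (1) and (2) with the same $\eta$.

Our examples are easier to describe with nonuniform priors. A *weighted game* has a set $E$ of facilities with load-dependent losses in $[0,K]$, where $K$ is a positive integer. Each player has a list of *types*, which are distinct subsets of $E$ of any size. Its prior is $\pi_i(a)\propto2^{d_i(a)}$ for integers $0\le d_i(a)\le d$. The players run (1) and (2) on types.

**Lemma 4.1.** *For every weighted game and every $N\ge1$, there is a congestion game with $k=N(K|E|+d)$ and $F=2k$ with the following property. In self-play, each player's regret is distributed as the sum of $N$ independent copies of its regret in the weighted game. Common types and priors give a common action set, and nondecreasing losses give nonincreasing rewards.*

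*Proof.* First let $N=1$. Replace each $f\in E$ by $K$ copies, each carrying a $1/K$ share of its loss. Give every copy a twin with loss zero, and add $d$ pairs of facilities with loss zero. An action of type $a$ contains:

- the copies of each $f\in a$, and the twins of the copies of each $f\notin a$;
- either member of each of the first $d_i(a)$ pairs, and the first member of each remaining pair.

There are $2^{d_i(a)}$ such actions, all of size $K|E|+d$. Zero-loss facilities have zero estimates. Hence the type probabilities follow (2), and the regrets agree.

For general $N$, take disjoint copies of the facilities and the product of the action sets. The policies factor over the copies, so the copies evolve independently. The maximum in Definition 3.1 splits into a sum. ∎

## 5 Theoretical Results

### 5.1 Linear individual regret with a common action set

**Theorem 1.** *There are absolute constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$, $0<\eta\le(\log T)^{-2}$ and $\delta\in(0,1)$. There is a two-player congestion game with a common action set, deterministic and possibly non-monotone rewards, and $F=2k\le C\log T\log(2/\delta)$, in which semi-bandit self-play of CongestEXP satisfies*
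$$\min_{i}\mathbb E\,\mathrm{Regret}_i(T)\ge ckT,\qquad \mathbb P\Big[\min_i\mathrm{Regret}_i(T)\ge ckT\Big]\ge1-\delta .$$

At $\eta=1/\sqrt T$ and fixed $\delta$, the bound $O(kF\sqrt T)$ would be $O(\sqrt T\log^2T)$. It therefore fails for individual regret, both in expectation and with high probability. Since $F=O(\log T)$, no bound of the form $2^{o(F)}T^{1-\epsilon}$ with fixed $\epsilon>0$ can hold either.

**Remark 5.1.** For $(\log T)^{-2}<\eta\le1$, take the game for the rate $(\log T)^{-2}$ and multiply its losses by $(\log T)^{-2}/\eta$. The dynamics are unchanged, so the theorem holds with $ckT/\log^2T$ in place of $ckT$.

**Technical highlight of Theorem 1.** The game has four types: a home type $\mathsf H$, a defection $\mathsf D$, a good type $\mathsf G$ and a withdrawal $\mathsf W$. The row player's losses are as follows, where $0<\theta\le\zeta=\beta/16$ and $\beta$ is a small constant.

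| | $\mathsf H$ | $\mathsf D$ | $\mathsf G$ | $\mathsf W$ |
|---|---|---|---|---|
| $\mathsf H$ | $\theta$ | $\theta+1$ | $\theta+2$ | $\theta+3$ |
| $\mathsf D$ | $0$ | $\beta$ | $1$ | $\beta+2$ |
| $\mathsf G$ | $\theta+\zeta$ | $\theta+\zeta$ | $\theta+\zeta$ | $\theta+\zeta+1$ |
| $\mathsf W$ | $0$ | $\beta$ | $0$ | $\beta$ |

Play starts at $(\mathsf H,\mathsf H)$, with $\mathsf G$ at probability of order $1/T$. With constant probability, each player samples $\mathsf G$ once and assigns it an estimated loss of at least $10T$. We then call $\mathsf G$ *buried*. The small loss $\theta$ later drives play to $(\mathsf D,\mathsf D)$, where $\mathsf G$ is the best reply but is no longer played.

This alone does not give large expected regret. A player who has not buried $\mathsf G$ could switch to it at the right moment and earn negative regret. The next lemma limits this gain, because the opponent reacts to $\mathsf G$ by dropping a facility.

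**Lemma 5.1.** *In self-play of a weighted game, let $a$ be a type of player $i$. Let $b'\subset b$ be types of another player $j$, with $\pi_j(b)\ge\pi_j(b')$. Suppose some $y\in b\setminus b'$ has loss at least $\mu>0$ whenever $i$ plays $a$ and $j$ plays $b$. Then*
$$\mathbb E\sum_{t=1}^T\omega_i^t(a)\,\omega_j^t(b)\le\frac{\log\big(T\pi_j(b)/\pi_j(b')\big)}{\eta\mu}+2 .$$

*Proof.* The left side is the expected number of rounds in which $(a,b)$ is played. Each such round adds at least $\mu$ to $\hat L_j(y)$, and all estimates are nonnegative. After $m$ such rounds,
$$\omega_j(b)\le\frac{\omega_j(b)}{\omega_j(b')}\le \frac{\pi_j(b)}{\pi_j(b')}e^{-\eta\mu m}.$$
Once the right side is at most $1/T$, the expected number of further such rounds is at most one. ∎

In the table, $\mathsf W$ is beaten only by $\mathsf G$ against $\mathsf D$. Lemma 5.1 therefore shows that $\mathbb ER_i(\mathsf W)$ is at worst slightly negative. Both theorems then follow from the pathwise inequality
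$$\mathrm{Regret}_i(T)\ge\max\{R_i(\mathsf W),R_i(\mathsf G)\}=R_i(\mathsf W)+\big(L_i(\mathsf W)-L_i(\mathsf G)\big)_+ .\tag{3}$$

### 5.2 Linear individual regret in a fixed game

Theorem 1 uses very small initial probabilities, a reward tuned to the horizon, and facilities that improve when shared. With player-specific action sets, none of these is needed.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1)$ there is a three-player congestion game, independent of $T$, with player-specific action sets and deterministic rewards that are nonincreasing in the load. For all sufficiently large $T$, semi-bandit self-play of CongestEXP with $\eta=1/\sqrt T$ in this game satisfies*
$$\mathbb E\,\mathrm{Regret}_1(T)\ge ckT,\qquad\mathbb P\big[\mathrm{Regret}_1(T)\ge ckT\big]\ge1-\delta .$$

The quantity $\mathrm{Regret}_1(T)/T$ is the best gain player 1 can obtain by deviating from the distribution $\frac1T\sum_t\omega_1^t\otimes\omega_2^t\otimes\omega_3^t$. So in this game, with probability at least $1-\delta$, the time-averaged play is a constant distance from every coarse correlated equilibrium.

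**Technical challenge.** In a fixed game, all initial probabilities are constants. The dynamics must therefore create both a probability of order $1/T$ and a delay of order $T$.

For the probability, $\mathsf G$ contains four lossy facilities $h_1,\dots,h_4$. These are explored mainly by actions that also contain a lossy facility $h_0$. All five weights fall to order $\sqrt\eta$. With constant probability, $h_0$ then dies out before $h_1,\dots,h_4$ are sampled again. This leaves $\mathsf G$ with probability of order $(\sqrt\eta)^4=1/T$.

For the delay, player 3 has two actions with equal losses. Its log-odds perform a random walk with steps of order $\eta$, and need about $\eta^{-2}=T$ rounds to change appreciably. When they do, player 2 moves onto the home facility of player 1.

## 6 Conclusion

We showed that the $O(kF\sqrt T)$ guarantee for CongestEXP cannot be strengthened from pseudo-regret to individual regret, even in self-play with deterministic rewards. In both constructions the regret has the largest possible order, $kT$. The constants are small and have not been optimized.

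The pseudo-regret bound of Dong et al. (2023) is unaffected. So is their welfare guarantee when read in expectation, since smoothness uses a fixed comparator. Their convergence results concern full information, which we do not consider.

We do not know whether linear regret can occur in a fixed game with a common action set, or when every $k$-subset of the facilities is an action.

# Appendix

## A Two standard lemmas

Both lemmas concern one player of a weighted game, whose index we omit.

**Lemma A.1.** *If the player's loss is at most $\Lambda$ in every round, then on every history $\omega^t(a)\le\exp\big(\eta(\Lambda T-\hat L^t(a))\big)$.*

*Proof.* By (1),
$$\sum_a\omega^t(a)\hat\ell^t(a)=\sum_fq^t(f)\hat\ell^t(f)=\ell^t(a^t).$$
Jensen's inequality gives $Z^{t+1}/Z^t\ge e^{-\eta\Lambda}$. Since $Z^1=1$, the claim follows from (2). ∎

**Lemma A.2.** *Let $J$ be a random interval of rounds such that $\{t\in J\}$ is determined before round $t$. Suppose that during $J$ the player samples from its policy, and the others sample independently from arbitrary history-dependent distributions. Then for every type $a$,*
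$$\mathbb E\sum_{t\in J}\big(\ell^t(a^t)-\ell^t(a)\big)\le\frac1\eta\,\mathbb E\Big[\mathbb I\{J\ne\emptyset\}\log\frac1{\omega^{\min J}(a)}\Big]+\eta|E|^2K^2\,\mathbb E|J| .$$

*Proof.* Using $e^{-x}\le1-x+x^2$ for $x\ge0$ and $\log x\le x-1$, we get
$$\log\frac{\omega^{t+1}(a)}{\omega^t(a)}\ge\eta\big(\ell^t(a^t)-\hat\ell^t(a)\big)-\eta^2\sum_{a'}\omega^t(a')\hat\ell^t(a')^2 .$$
By Cauchy–Schwarz, the last sum is at most $|E|\sum_fq^t(f)\hat\ell^t(f)^2$. Given the past and $a_{-i}^t$, this has mean at most $|E|^2K^2$, and $\hat\ell^t(a)$ has mean $\ell^t(a)$. Sum over $J$ and take expectations. ∎

## B Proof of Theorem 1

Let $K=\lceil\log_2T\rceil$ and $\lambda=K\eta\le2/\log T$. We describe weighted games with losses in $[0,1]$, run at learning rate $\lambda$. Multiplying their losses by $K$ gives the same dynamics at rate $\eta$ and multiplies the regret by $K$. Let $C_0$ be a large absolute constant, fixed in Step 4. Throughout, $T$ exceeds a sufficiently large absolute constant.

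**Small learning rates.** Suppose $\lambda<C_0\log T/T$. Use one facility $f$ of constant loss $1$, with types $\{f\}$ and $\emptyset$ in prior ratio $2^d:1$, where $d=\lceil2C_0\log_2T\rceil$. While $\{f\}$ has probability at least $1/2$, its log-odds fall by at most $2\lambda$ per round. As $2\lambda T\le d\log2$, its probability stays at least $1/2$. Both players therefore have regret at least $T/2$ surely. Scaling and Lemma 4.1 with $N=1$ prove this case.

**The game.** Now suppose $\lambda\ge C_0\log T/T$. Set
$$\beta=\frac1{5000},\qquad\zeta=\frac\beta{16},\qquad\theta=\frac{400\log T}{\lambda T}.$$
For large $C_0$ we have $\theta\le\zeta$. There are six facilities.

| facility | $u$ | $z$ | $x,\ y,\ y'$ | $v$ |
|---|---|---|---|---|
| loss when alone | $\theta$ | $\zeta$ | $1$ | $0$ |
| loss when shared | $\theta$ | $\zeta$ | $0$ | $\beta$ |

Both players have the types
$$\mathsf H=\{u,x,y,y'\},\quad\mathsf D=\{v,y,y'\},\quad\mathsf G=\{u,z,y'\},\quad\mathsf W=\{v\}.$$
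Their priors are in ratio $1:8^{-K}:\gamma:32^{-K}$, where $\gamma$ is a power of two in $[\zeta/(40T),\zeta/(20T)]$. Thus we can take $d=5K$. The resulting losses are those in Section 5.1, and all are at most $4$.

**Step 1: both players bury $\mathsf G$.** Let $t_0=\lfloor T/1600\rfloor$. Consider the $t_0^2$ histories of length $t_0$ in which each player plays $\mathsf G$ once and $\mathsf H$ otherwise.

Fix one such history and one player. As long as $\omega(\mathsf H)\ge1/2$ in all earlier rounds, we have
$$\hat L(u)\le2\theta t_0,\qquad\hat L(x),\hat L(y)\le2,\qquad\hat L(y')=\hat L(v)=0 .$$
Since $2\lambda\theta t_0\le\frac12\log T$ and $e^{4\lambda}\le2$, it follows that
$$\frac{T^{-3}}8\le\frac{\omega(\mathsf D)}{\omega(\mathsf H)}\le T^{-2},\qquad\frac{\omega(\mathsf W)}{\omega(\mathsf D)}\le2T^{-2},\qquad\frac{\omega(\mathsf G)}{\omega(\mathsf H)}\le2\gamma .\tag{4}$$
These bounds give $\omega(\mathsf H)\ge1-1/T$. By induction, (4) holds through the start of round $t_0+1$.

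When the player draws $\mathsf G$, we still have $\hat L(z)=0$, so $\gamma/2\le\omega(\mathsf G)\le2\gamma$. The histories under consideration therefore have total probability at least
$$t_0^2(\gamma/2)^2(1-1/T)^{2t_0}\ge c_1,$$
where $c_1>0$ is absolute and does not depend on $C_0$.

After that draw, $\hat L(z)\ge\zeta/(2\gamma)\ge10T$. By Lemma A.1, $\omega(\mathsf G)\le e^{-6\lambda T}\le T^{-2}$ in all later rounds. For Steps 2 and 3, condition on one of these histories.

**Step 2: reduction to two types.** Consider a modified process in which, after round $t_0$, each player samples from its policy conditioned on $\{\mathsf H,\mathsf D\}$. The updates (1) and (2) are unchanged.

In this process $y$ and $y'$ are always shared, so $\omega(\mathsf W)\le2T^{-2}$ throughout. Each conditioning therefore removes mass at most $3T^{-2}$. The true and modified processes can be coupled to agree with probability at least $1-6/T$.

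Fix a player in the modified process and let $o=\omega(\mathsf D)/\omega(\mathsf H)$. Let $b\in\{0,1\}$ indicate that the opponent plays $\mathsf D$. Independently of $b$, the player chooses $\mathsf D$ with probability $o/(1+o)$. Since $q(v)\ge\omega(\mathsf D)\ge o/(2(1+o))$, the next value $o'$ satisfies
$$o'\ge o\,e^{\lambda(\theta+b)}\ \text{ after }\mathsf H,\qquad o'\ge o\,e^{-2\lambda\beta b(1+o)/o}\ge o-2\lambda\beta b(1+o)\ \text{ after }\mathsf D.\tag{5}$$

We record two consequences for $o\le3$. First,
$$\mathbb E[\log o'-\log o\mid \text{past},b]\ge\frac{\lambda(\theta+b)}4-2\lambda\beta b\ge\frac{\lambda\theta}4=\frac{100\log T}T.\tag{6}$$
Moreover, $\log o'-\log o\le16\lambda\le1$, because $\omega(\mathsf H)\ge1/8$.

Second, $V=\exp(-120\,o/\lambda)$ is a supermartingale while $o\le3$. If $b=0$, then $o$ cannot decrease. If $b=1$, then (5) gives
$$\mathbb E[V'/V\mid\text{past},b]\le\frac{e^{-120o}+o\,e^{960\beta}}{1+o}\le\frac{(1-o/4)+5o/4}{1+o}=1 .$$

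**Step 3: both players move to $\mathsf D$.** We show that, with probability at least $2/3$, a given player has $o\ge1$ in every round after $T/2$. All stages below are stopped at the horizon.

*Reaching $\lambda/20$.* The first stage lasts until $o\ge\lambda/20$. It fails and ends if both players choose $\mathsf D$ in the same round before that.

Before a failure, $o$ never decreases, and it grows by a factor of at least $e^\lambda$ in each round with $b=1$. The values of $o$ in the rounds with $b=1$ therefore sum to at most
$$\frac{\lambda/20}{1-e^{-\lambda}}\le0.1.$$
In each such round the failure probability is at most $o$. So the stage fails with probability at most $0.1$.

By (4) and (5), the stage contains at most $3T/400+1$ plays of $\mathsf H$. Each round is such a play with probability at least $1/2$. Its expected length is thus at most $6T/400+2$.

*Reaching $3$.* The second stage lasts until $o$ leaves $(\lambda/40,3)$. Optional stopping for $V$ bounds the probability of a lower exit by $e^{-3}<0.05$. The net increase of $\log o$ in this stage is at most $\log(60e/\lambda)\le\log T$. By (6), its expected length is at most $T/100$.

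By Markov's inequality, the two stages together last more than $T/4$ rounds with probability at most $0.1+8/T$.

*Staying above $1$.* By (5), one step from $o\ge3$ cannot go below $2$. To fall below $1$, the process must therefore start in $[2,3)$ and get below $1$ before returning to $[3,\infty)$. For each starting round, optional stopping for $V$ bounds this probability by $e^{-120/\lambda}\le T^{-60}$.

The total failure probability is at most $0.25+8/T+T^{-59}\le1/3$. So both players succeed with probability at least $1/3$ in the modified process.

**Step 4: the regret.** By Steps 1–3, the true process has the following properties with probability at least $c_1/4$. Both players have $\omega^t(\mathsf W)\le2T^{-2}$ for all $t$, and $\omega^t(\mathsf D)\ge\frac12-2T^{-2}$ for all $t>T/2$. On this event,
$$L_i(\mathsf W)-L_i(\mathsf G)\ge\sum_t\big(\beta\,\omega_{-i}^t(\mathsf D)-2\zeta-\omega_{-i}^t(\mathsf W)\big)\ge\frac{\beta T}8-1 .$$

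On every history, the loss table gives $R_i(\mathsf W)\ge-\sum_t\omega_i^t(\mathsf G)\,\omega_{-i}^t(\mathsf D)$. Apply Lemma 5.1 to $\mathsf W\subset\mathsf D$ and the facility $y$:
$$\mathbb ER_i(\mathsf W)\ge-\frac{\log(4T^3)}\lambda-2\ge-\frac{4T}{C_0}-2 .$$
Choose $C_0$ large in terms of $c_1\beta$. Then (3) yields $\mathbb E\,\mathrm{Regret}_i(T)\ge c_2T$ for both players, with $c_2>0$ absolute.

Multiply the losses by $K$ and apply Lemma 4.1, so that $k=11KN$. Each player's regret is a sum of $N$ independent variables in $[-4KT,4KT]$, each with mean at least $c_2KT$. By Hoeffding's inequality, some $N=O(\log(2/\delta))$ makes both sums at least $c_2NKT/2$ with probability at least $1-\delta$. ∎

## C Proof of Theorem 2

Throughout, $\eta=1/\sqrt T$, and $T$ is large in terms of all constants.

**The game.** Let $\zeta=1/20$. We use a weighted game with $K=8$ and thirteen facilities, all with nondecreasing losses.

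| facility | $s,\ s'$ | $y$ | $b$ | $u$ | $v_0,\ v_1$ | $h_0,\dots,h_4$ | $z$ |
|---|---|---|---|---|---|---|---|
| loss when alone | $0$ | $0$ | $0$ | $2$ | $1$ | $\zeta$ | $\epsilon$ |
| loss when shared | $1$ | $\zeta$ | $8$ | $2$ | $1$ | $\zeta$ | $\epsilon$ |

The types and priors are as follows.

- Player 1 has $\mathsf H=\{s\}$, $\mathsf S_0=\{s,h_0\}$, $\mathsf S_j=\{s,h_0,h_j\}$ for $1\le j\le4$, and $\mathsf W=\{s',z\}$, each with prior weight $1$. It also has $\mathsf G=\{h_1,h_2,h_3,h_4,y\}$, with weight $\gamma$.
- Player 2 has $\mathsf A=\{u\}$, $\mathsf B=\{b,s,s',y\}$ and $\mathsf C=\{b,s\}$, with weights $1$, $\alpha$ and $\rho\alpha$.
- Player 3 has $\{v_0\}$ and $\{v_1,b\}$, with equal weights.

The constants $\gamma,\alpha,\rho\le1$ are powers of two. Fix $\gamma$ with $2\cdot60^4\gamma\le\zeta/6$, and put $\Gamma=10^5$. Step 1 fixes an absolute constant $\alpha\le2^{-12}$. Step 5 fixes $\rho$ as a function of $\epsilon\in(0,1/4]$, and Step 7 fixes $\epsilon$. None of these constants depends on $T$. Constants in $O(\cdot)$ do not depend on $\epsilon$ or $\rho$.

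Write $w^t(f)=\exp(-\eta\hat L_1^t(f))$ for the facility weights of player 1. They are nonincreasing and at most $1$. Let $p^t$ be the policy probability of $\{v_1,b\}$ for player 3, and let $o^t=p^t/(1-p^t)$.

We first prove that, for some $c_1>0$ independent of $\epsilon$ and $T$,
$$\mathbb P\Big[\sum_t\omega_2^t(\mathsf B)\ge T/2\Big]\ge c_1.\tag{7}$$
The proof is a change of measure. We define a law $\mathbb Q$ on histories under which this event is likely, and then bound $\mathrm{KL}(\mathbb Q\|\mathbb P)$.

**The law $\mathbb Q$.** Set
$$t_1=\Big\lfloor\frac1{\eta\zeta}\log\frac1{20\sqrt\eta}\Big\rfloor,\qquad t_2=\lceil\alpha T\rceil .$$
Note that $t_1=o(T)$. Let $\tau$ be the first round after $t_1$ in which player 1 plays $\mathsf G$, with $\tau=\infty$ if there is none. Let $\sigma$ be the first round $t$ at whose start one of the following conditions fails, with $\sigma=T+1$ if there is none.

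- (a) If $t\le t_1+1$, then $|\log w^t(h_j)+\eta\zeta(t-1)|\le1$ for $0\le j\le4$.
- (b) If $t\le t_1+1$, then $w^t(y)\ge1/2$. If $t\le\tau+1$, then $w^t(s)\ge1/2$ and $|\log o^t|\le1/2$.
- (c) If $t_2<t\le\tau$, then $w^t(h_0)\le T^{-0.9}$ and $t\le2t_2$.
- (d) If $t>\tau+1$, then $o^t\le100$.
- (e) $\omega_2^t(\mathsf C)\le\epsilon/2$.

Put $J_1=\{t<\sigma:t\le\tau\}$ and $J_2=\{t<\sigma:t>\tau\}$. Membership of $t$ in either interval is determined before round $t$, and $|J_1|\le2t_2$.

Under $\mathbb Q$, all policies are still computed by (1) and (2), and the players draw independently. Only two sampling rules change.

1. In rounds $t\in J_1$ with $t>t_1$, player 1 plays $\mathsf G$ with probability $\nu_t=(5/t_2)\,\mathbb I\{t>t_2\}$. Otherwise it samples from $\omega_1^t$ conditioned on $\{\mathsf H,\mathsf S_0,\mathsf W\}$.
2. In rounds $t\in J_2$, player 3 plays $\{v_1,b\}$ with probability $p^t+\Gamma\eta p^t(1-p^t)$.

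Expectations in Steps 1–6 are under $\mathbb Q$. Saying that a condition *fails* means that it fails at a round $\sigma\le T$.

For $t<\sigma$ with $t\le\tau+1$, the policy probabilities of player 1 relative to $\omega_1^t(\mathsf H)$ are
$$\mathsf S_0:\ w(h_0),\qquad\mathsf S_j:\ w(h_0)w(h_j),\qquad\mathsf W:\ \frac{w(s')w(z)}{w(s)},\qquad\mathsf G:\ \frac{\gamma\,w(y)}{w(s)}\prod_{j=1}^4w(h_j).\tag{8}$$
By (b), these imply $\omega_1^t(\mathsf H)\ge1/10$.

**Step 1: condition (b).** On $J_1$ we have $p^t\ge3/8$. Thus $\mathsf B$ and $\mathsf C$ have expected loss at least $3$, while $\mathsf A$ has loss $2$. Let $N_2$ count the rounds of $J_1$ in which player 2 does not play $\mathsf A$. Lemma A.2 with comparator $\mathsf A$ gives
$$\eta\,\mathbb EN_2\le\log(1+2\alpha)+O(\eta^2t_2)=O(\alpha).$$
In this step, the implied constants are also independent of $\alpha$.

Over $J_1$, the estimate $\hat L_1(s)$ grows by at most $10N_2$. Through round $t_1$ the estimates are unbiased, so over that part of $J_1$ the expected growth of $\hat L_1(y)$ is at most $\zeta\,\mathbb EN_2$. Finally,
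$$\log o^t=\eta\big(\hat L_3^t(v_0)-\hat L_3^t(v_1)\big)-\eta\hat L_3^t(b).$$
Over $J_1$, the first term is a martingale whose increments have conditional variance $\eta^2/(p^t(1-p^t))\le5\eta^2$. Its total variance is $O(\alpha)$. The nonnegative term $\eta\hat L_3^t(b)$ has expected total growth $8\eta\,\mathbb EN_2=O(\alpha)$.

By the inequalities of Markov and Chebyshev, (b) fails with probability $O(\alpha)$. Fix $\alpha$ so that this probability is at most $0.05$.

**Step 2: condition (a).** Until round $t_1+1$, each process $\log w^t(h_j)+\eta\zeta(t-1)$ is a martingale. For $t\le t_1$ with $t<\sigma$, condition (a) and (8) give
$$q_1^t(h_j)\ge\tfrac1{10}e^{-2-2\eta\zeta(t-1)}.$$
The martingale stopped at $\min\{\sigma,t_1+1\}$ therefore has variance at most
$$10e^2\eta^2\zeta^2\sum_{t\le t_1}e^{2\eta\zeta(t-1)}\le5e^2\eta\zeta\,e^{2\eta\zeta t_1}\le\frac1{200}.$$
So (a) fails with probability at most $0.025$.

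The facilities $y,h_1,\dots,h_4$ are not used by player 1 in rounds $t\in J_1$ with $t_1<t<\tau$. Hence, for all $t\in J_1$ with $t>t_1$,
$$7\sqrt\eta\le w^t(h_j)\le60\sqrt\eta\quad(1\le j\le4),\qquad w^t(h_0)\le60\sqrt\eta .\tag{9}$$
By (8) and the choice of $\gamma$, in these rounds
$$\frac\gamma T\le\omega_1^t(\mathsf G)\le\frac{\omega_1^t(\mathsf G)}{\omega_1^t(\mathsf H)}\le\frac\zeta{6T}.\tag{10}$$

**Step 3: condition (c) and the burial of $\mathsf G$.** Let $f\in\{h_0,h_1,z\}$, and let $\mu$ be its constant loss. On $J_1$, (8) gives $q_1(f)\le5w(f)$. Each use of $f$ multiplies $w(f)$ by at most $\exp(-\eta\mu/(5w(f)))$. Since $1-e^{-x}\ge\min\{x,1\}/2$, a use either at least halves $w(f)$ or lowers it by at least $\eta\mu/10$.

Apart from the single play of $\mathsf G$ at $\tau$, the probability under $\mathbb Q$ of using $f$ is also at most $5w(f)$. So once $w(f)\le1/T$, at most six more uses are expected. Given the history before a round $t\in J_1$, we conclude that
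$$\mathbb E\big[\text{number of uses of $f$ in $J_1$ from round $t$ on}\mid\text{past}\big]\le\frac{10w^t(f)}{\eta\mu}+\log_2T+7.\tag{11}$$

Put $X_t=w^t(h_0)\,\mathbb I\{t\in J_1\}$, which is nonincreasing in $t$. In each round of $J_1$, facility $h_0$ is used with probability at least $w^t(h_0)/20$. Thus (11) implies
$$\mathbb E\sum_{j\ge t}X_j=O\big(\mathbb EX_t/\eta+\log T\big).\tag{12}$$
Taking $t=t_1+1$ and using (9), we get
$$\mathbb E\sum_{j>t_1}X_j=O(T^{1/4}).\tag{13}$$
By monotonicity, $\mathbb EX_{\lfloor t_2/2\rfloor}=O(T^{-3/4})$. Applying (12) at $\lfloor t_2/2\rfloor$ and using monotonicity again gives $\mathbb EX_{t_2}=O(\log T/T)$.

If the first part of (c) fails, then $X_{t_2}>T^{-0.9}$, which has probability $o(1)$. The second part fails with probability at most $(1-5/t_2)^{t_2}\le e^{-5}$.

Suppose $\tau<\sigma$. Then $\tau>t_2$, and (c), (9) and (10) give
$$q_1^\tau(h_1)\le60T^{-1.15}+\frac\zeta{6T}\le\frac\zeta{3T}.$$
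Round $\tau$ therefore adds at least $3T$ to $\hat L_1(h_1)$. Player 1 never loses more than $2$ in a round, so Lemma A.1 gives
$$\omega_1^t(\mathsf G)\le e^{-\sqrt T}\qquad(t\in J_2).\tag{14}$$

**Step 4: condition (d) and the move of player 2.** Let $t\in J_2$, and drop the time index. If player 3 uses $b$, then $o$ is multiplied by at most $e^{-\eta/p}$. Otherwise it is multiplied by $e^{\eta/(1-p)}$. Using $e^x\le1+x+x^2$ for $x\le1$, sampling rule 2 and $o\le100$, we get
$$\mathbb E[o'-o\mid\text{past}]\le\eta^2o\Big(\frac2{p(1-p)}-\Gamma\Big)=\eta^2\big(2(1+o)^2-\Gamma o\big)\le\frac{2-\Gamma o/2}T .$$
If $J_2$ is nonempty, then $o^{\tau+1}\le2$ by (b). Summing over $J_2$ yields
$$\mathbb E\big[o^\sigma\,\mathbb I\{J_2\ne\emptyset\}\big]+\frac\Gamma{2T}\,\mathbb E\sum_{t\in J_2}o^t\le4 .$$
So (d) fails with probability at most $0.04$, and $\mathbb E\sum_{t\in J_2}o^t\le8T/\Gamma$.

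On $J_2$, player 3 uses $b$ with probability at most $2o^t$. Hence $\mathsf C$ has expected loss at most $1+16o^t$. The loss of $\mathsf B$ is never below that of $\mathsf C$. So player 2 has expected one-round regret at least $\omega_2^t(\mathsf A)-16o^t$ against $\mathsf C$.

Since $Z_2^t\le1$, we have
$$\log\frac1{\omega_2^{t}(\mathsf C)}\le\log\frac1{\pi_2(\mathsf C)}+\eta\hat L_2^{t}(\mathsf C).$$
Player 2 always samples from its policy, so $\hat L_2(\mathsf C)$ grows by at most $9\cdot2t_2$ in expectation over $J_1$. Lemma A.2 on $J_2$ now gives
$$\mathbb E\sum_{t\in J_2}\omega_2^t(\mathsf A)\le\frac{128T}\Gamma+18t_2+\sqrt T\log\frac1{\pi_2(\mathsf C)}+O(\sqrt T)\le\frac T{100}.$$
Thus $\sum_{t\in J_2}\omega_2^t(\mathsf A)\le T/4$ with probability at least $0.96$.

**Step 5: condition (e).** Let $N_1$ count the rounds before $\sigma$ in which player 1 plays $\mathsf W$ or $\mathsf G$. By (11) for $z$ and $h_1$, the interval $J_1$ contributes $O(\sqrt T/\epsilon)$ to $\mathbb EN_1$.

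On $J_2$, the expected loss of $\mathsf W$ exceeds that of $\mathsf H$ by $\epsilon-\omega_2^t(\mathsf C)\ge\epsilon/2$. No $\mathsf S_j$ has smaller loss than $\mathsf H$, and $\mathsf G$ satisfies (14). Also, $\omega_1(\mathsf H)\ge1/10$ at the start of $J_2$. Lemma A.2 with comparator $\mathsf H$ shows that $J_2$ also contributes $O(\sqrt T/\epsilon)$.

The estimates of player 2 are unbiased, so
$$\eta\,\mathbb E\big[\hat L_2^\sigma(s')+\hat L_2^\sigma(y)\big]\le\eta\,\mathbb EN_1=O(1/\epsilon).$$
On the other hand,
$$\omega_2^\sigma(\mathsf C)\le\frac{\omega_2^\sigma(\mathsf C)}{\omega_2^\sigma(\mathsf B)}=\rho\exp\Big(\eta\big(\hat L_2^\sigma(s')+\hat L_2^\sigma(y)\big)\Big).$$
By Markov's inequality, we can choose $\rho$, depending only on $\epsilon$, so that (e) fails with probability at most $0.05$.

Combine Steps 1–5. With $\mathbb Q$-probability at least $1/2$, no condition fails and $\sum_{t\in J_2}\omega_2^t(\mathsf A)\le T/4$. On that event,
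$$\sum_t\omega_2^t(\mathsf B)\ge T-2t_2-\frac T4-\frac{\epsilon T}2\ge\frac T2 .$$

**Step 6: the relative entropy.** By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is the expected sum of the relative entropies of the modified draws.

Let $\mathcal B=\{\mathsf H,\mathsf S_0,\mathsf W\}$. A draw under rule 1 contributes at most
$$\log\frac1{\omega_1^t(\mathcal B)}+\nu_t\log\frac{\nu_t}{\omega_1^t(\mathsf G)}\le\frac{1-\omega_1^t(\mathcal B)}{\omega_1^t(\mathsf H)}+O(1/T)\le240\sqrt\eta\,X_t+O(1/T).$$
Here we used (8)–(10) and $\nu_t=O(1/T)$, with $0\log0=0$. By (13), these contributions have expected sum $O(1)$.

Relative entropy is at most the chi-squared divergence. A draw under rule 2 therefore contributes at most $\Gamma^2\eta^2p^t(1-p^t)\le\Gamma^2/T$.

Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa$ for a constant $\kappa$ independent of $\epsilon$, $\rho$ and $T$. For any event $\mathcal E$, the data processing inequality gives
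$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2 .$$
This proves (7) with $c_1=e^{-2\kappa}/4$.

**Step 7: the regret.** We return to the true law $\mathbb P$. On the event in (7),
$$L_1(\mathsf W)-L_1(\mathsf G)\ge\sum_t\omega_2^t(\mathsf B)-5\zeta T\ge\frac T4 .$$

The type $\mathsf W$ has loss $\epsilon$ against $\mathsf A$ and $\mathsf C$. Against $\mathsf B$ it has loss $1+\epsilon$, and every type other than $\mathsf G$ has loss at least $1$. So on every history,
$$R_1(\mathsf W)\ge-\epsilon T-\sum_t\omega_1^t(\mathsf G)\,\omega_2^t(\mathsf B).$$
Apply Lemma 5.1 to $\mathsf C\subset\mathsf B$ and the facility $y$. The last sum has expectation at most $20\sqrt T\log(T/\rho)+2=o(T)$.

Now fix $\epsilon=c_1/8$, and fix $\rho$ as in Step 5. By (3), for all large $T$,
$$\mathbb E\,\mathrm{Regret}_1(T)\ge\frac{c_1T}4-\frac{c_1T}8-o(T)\ge\frac{c_1T}{16}.$$

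The weighted game is now fixed, and the regret of player 1 in it lies in $[-2T,2T]$. Lemma 4.1 gives a congestion game with nonincreasing rewards and $k=Nk_0$, where $k_0$ is absolute. Its expected regret is at least $c_1NT/16$. By Hoeffding's inequality, some $N=O(\log(2/\delta))$, independent of $T$, makes the regret at least $c_1NT/32$ with probability at least $1-\delta$. The theorem follows with $c=c_1/(32k_0)$. ∎
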